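# Approximating Dynamical Systems with Exact Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi and El Khadir proved that a vector field obeying one side information constraint can, under separation hypotheses, be approximated by polynomial vector fields that obey it exactly. They asked which combinations of constraints allow the same conclusion. We first consider constraints stated on finite unions of boxes, with arbitrary overlaps. We show that every real-analytic vector field can be approximated at a geometric rate while exactly keeping any combination of interpolation, symmetry, sign, monotonicity, and invariance constraints, together with a gradient or Hamiltonian structure compatible with the symmetry. Without monotonicity and potentials, boxes can be replaced by polytopes. For fields that are not analytic, we give a necessary and sufficient condition of Stone–Weierstrass type. It applies to all these combinations except monotonicity together with a potential. Inequalities on arbitrary compact sets may be added when they can be met strictly, so our theorem contains that of Ahmadi and El Khadir. Counterexamples show that the restrictions on the sets and on the combinations cannot be dropped.

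## 1. Motivation and problem formulation

A model $\dot x=f(x)$ that is fitted to a few trajectories is more trustworthy if it respects what is already known about the system. Populations should stay nonnegative, a frictionless device should conserve energy, and known equilibria should stay in place. Ahmadi and El Khadir [1] call such knowledge *side information* and impose it on polynomial vector fields by convex optimization. For this approach to recover the true dynamics, the polynomial fields that satisfy the side information must come arbitrarily close to $f$.

To be precise, let $\mathcal L$ be a finite list of side information constraints on a compact set $\Omega\subset\mathbb R^n$. A *solution* of $\mathcal L$ is a vector field that satisfies all of them. We call a solution *exactly approximable* if it is a uniform limit on $\Omega$ of polynomial solutions.

In [1], error is measured by the largest discrepancy $d_{\Omega,T}(f,p)$, in position or velocity, between trajectories of $f$ and $p$ with a common initial condition, up to time $T$ and while both stay in $\Omega$. For continuously differentiable fields, [1, Proposition 5.3] gives
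$$\|f-p\|_\Omega\le d_{\Omega,T}(f,p)\le \max\{Te^{\lambda T},1+\lambda Te^{\lambda T}\}\,\|f-p\|_\Omega,$$
where $\|\cdot\|_\Omega$ is the uniform norm and $\lambda$ is a Lipschitz constant of $f$. For such fields, our results therefore hold equally for $d_{\Omega,T}$.

**Example 1.** On $[-\pi,\pi]^2$, the pendulum field $f(x)=(x_2,-\sin x_1)$ is odd and Hamiltonian. It satisfies $f_2\le0$ for $x_1\ge0$ and $f_2\ge0$ for $x_1\le0$. This list is used in the experiments of [1]. The usual way to preserve an inequality is to make it strict and then approximate within the resulting margin. Here no margin exists, because every solution has $f_2=0$ on the line $x_1=0$.

The main approximation theorem of [1] (Theorem 5.1 there) treats a single constraint, under hypotheses that create a margin. For longer lists, [1, Section 5.2] obtains polynomials that violate the constraints by at most a prescribed $\delta>0$. It also shows that $\delta=0$ can fail: a smooth nondecreasing function with $f(0)=f(1)=0$ can be nonzero on $[-1,0)$, but a polynomial cannot. Which combinations allow $\delta=0$ is left as an open question in [1, Section 6].

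### 1.1. Outline and contributions of the paper

In the counterexample just mentioned, the obstruction is unique continuation, which affects all analytic functions. We prove that for large classes of lists there is no other obstruction.

Section 2 defines these classes. In Section 3 we prove our main result, Theorem 3.1. Its first part says that every analytic solution is exactly approximable, with an error that decays geometrically in the degree. Its second part says that an arbitrary solution is exactly approximable if and only if it satisfies certain linear relations, each involving at most two points, that all analytic solutions satisfy. In Section 4 we apply the theorem to two lists from [1] and give counterexamples just outside its hypotheses. Section 5 states some remaining questions.

### 1.2. Related work

Shape-preserving approximation in one variable is well developed. See the survey [12], and [6] for its interaction with interpolation. In several variables, Hall [10] and Curmei and Hall [5] prove Weierstrass theorems for monotonicity, derivative bounds, or convexity imposed on a whole box. Gal's monograph [9] includes bivariate results in which the sign or the monotonicity changes across the lines of a rectangular grid. Chu and Kaji [4] describe the polynomial fields tangent to the boundary of a polyhedron and interpolate with them. The existence of polynomials with prescribed signs is studied in [2], and approximation with a fixed zero set in [3]. We know of no earlier result that covers arbitrary overlapping sign and derivative constraints in several variables.

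We borrow several tools. The operator $S$ in Section 3.1 is a Steklov mean with variable step. Lemma 3.3 rests on Bautin's Noetherian argument, which gives uniform inequalities for analytic families; see [7, 17]. Section 3.3 uses Saito's logarithmic vector fields [14], which also appear in [4]. Symmetry is handled by group averaging, as in [1]. The form of our criterion is modeled on Stone's description of the closure of an algebra of functions [15].

## 2. Side information

Throughout, $\Omega$ is a convex polytope with nonempty interior. General compact sets are discussed after Theorem 3.1. *Analytic* means real-analytic near $\Omega$, and *smooth* means $C^\infty$. Vector fields are continuous, and they are continuously differentiable whenever their derivatives are constrained. The types of side information in [1] are the following.

- **Interpolation (Interp).** $f(x^k)=y^k$ at finitely many points $x^k\in\Omega$.

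- **Symmetry (Sym).** $f(\sigma(g)x)=\rho(g)f(x)$ for $x\in\Omega$ and $g\in G$. Here $\sigma,\rho$ are linear representations of a finite group $G$ on $\mathbb R^n$, and $\sigma(g)\Omega=\Omega$. All symmetries in a list are described by one such group.

- **Signs (Pos).** $\pm f_i\ge0$ on given compact subsets of $\Omega$.

- **Monotonicity (Mon).** $\pm\partial_jf_i\ge0$ on given compact subsets of $\Omega$.

- **Invariance (Inv).** For given sets $B=\{h_1\ge0,\dots,h_m\ge0\}\subseteq\Omega$ with $h_k\in C^1$, we have $\langle\nabla h_k,f\rangle\ge0$ on $B\cap\{h_k=0\}$ for each $k$.

- **Gradient or Hamiltonian structure (Grad, Ham).** $f=\Theta\nabla U$ for a scalar $C^1$ function $U$. Here $\Theta=-I$ for Grad and $\Theta=\left(\begin{smallmatrix}0&-I\\ I&0\end{smallmatrix}\right)$ for Ham. In both cases we call $U$ a *potential*.

A constraint of type Pos, Mon, or Inv consists of finitely many *inequalities*
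$$\langle c(x),\partial^\alpha f(x)\rangle\ge0\quad\forall x\in K,\tag{1}$$
with $K$ compact and $|\alpha|\le1$. An inequality holds *strictly* if its left side is positive on all of $K$. An inequality on a finite union may be split into one inequality for each piece. A *box* is a product of compact intervals, some of which may be single points.

**Definition.** A list $\mathcal L$ is *admissible* if, after splitting, its inequalities can be divided into *slack* and *tight* ones as follows. The slack inequalities, if there are any, all hold strictly for some analytic solution of $\mathcal L$. Each tight inequality has a constant vector $c$. Finally, one of the following holds.

- **Rectilinear case.** $\Omega$ and the sets $K$ of the tight inequalities are boxes. At most one of Grad and Ham occurs. If one does, then each tight $c$ is a multiple of a coordinate vector, and
$$\rho(g)\,\Theta\,\sigma(g)^T=\pm\Theta\quad\forall g\in G.\tag{2}$$

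- **Polyhedral case.** The tight inequalities have $\alpha=0$, their sets $K$ are polytopes of any dimension, and neither Grad nor Ham occurs.

The conditions on $c$ hold automatically for Pos, for Mon, and for invariance of boxes described by their usual affine inequalities. Condition (2) ensures that the symmetry maps fields with a potential to fields with a potential. Nothing is assumed about how the sets $K$ intersect.

## 3. Approximation results

**Theorem 3.1.** *Let $\mathcal L$ be an admissible list, and let $\mathcal A$ be the set of its analytic solutions.*

**(a)** *Every $f\in\mathcal A$ is exactly approximable. More precisely, for each $r$ there are $C,\kappa>0$ such that, for all large $d$, some polynomial solution $p$ of degree at most $d$ satisfies*
$$\|f-p\|_{C^r(\Omega)}\le Ce^{-\kappa d}.$$

**(b)** *Assume that $\mathcal L$ contains no Mon constraint, or that it is rectilinear and contains neither Grad nor Ham. Then a solution $f$ is exactly approximable if and only if $\mathcal A\neq\emptyset$ and, for all $x,y\in\Omega$ and $c\in\mathbb R^n$,*
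$$\begin{aligned}\langle c,q(x)\rangle=0\ \ \forall q\in\mathcal A\ &\Longrightarrow\ \langle c,f(x)\rangle=0,\\ \langle c,q(x)-q(y)\rangle=0\ \ \forall q\in\mathcal A\ &\Longrightarrow\ \langle c,f(x)-f(y)\rangle=0.\end{aligned}\tag{3}$$

This theorem contains [1, Theorem 5.1]. To see this, enclose the compact set of that theorem in a large box, or, for Sym, in the convex hull of the $G$-orbit of a large box. Extend $f$ or its potential by a cutoff, and average over $G$ in the case of Sym. For Interp, Sym, Grad, or Ham alone, Hermite interpolation and averaging give a polynomial solution that agrees with $f$ at any two given points. Thus (3) holds. For Pos, Mon, or Inv, the hypotheses in [1] serve to construct a strict solution, which may be taken to be polynomial. All inequalities are then slack. A small multiple of any polynomial field can be added to this solution, so (3) holds trivially.

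Necessity in (b) is immediate, since polynomial solutions belong to $\mathcal A$ and the relations in (3) pass to limits. Before proving the rest, we make two reductions.

*Slack inequalities may be omitted in (a).* Suppose that (a) is known for the list without them, and take $r\ge1$. Applying it to a strict analytic solution gives a polynomial solution $p_*$ that satisfies the slack inequalities strictly. An approximant $p$ of $f$ violates them by $O(e^{-\kappa d})$. Hence $(1-t)p+tp_*$ solves the whole list for some $t=O(e^{-\kappa d})$.

*Symmetry may be imposed last.* Put $(g\cdot f)(x)=\rho(g)^{-1}f(\sigma(g)x)$. Add to the list the requirement that each $g\cdot f$ satisfy the interpolation constraints and the inequalities. This does not change the set of solutions.

The enlarged list is admissible. In the polyhedral case, only inequalities with $\alpha=0$ remain to be considered, and their form is preserved. In the rectilinear case, $\sigma(g)$ preserves a box, so it permutes the coordinate axes. If there is a potential, then $\rho(g)$ does too, by (2), and
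$$g\cdot(\Theta\nabla U)=\pm\Theta\nabla(U\circ\sigma(g)).$$
Now suppose that a polynomial field $p$ satisfies the enlarged list except for Sym. By convexity, $\bar p=|G|^{-1}\sum_g g\cdot p$ is a solution. Moreover $f-\bar p=|G|^{-1}\sum_g g\cdot(f-p)$. We therefore work with the enlarged list and do not require our approximants to satisfy Sym.

Below, $C$ and $\kappa$ denote positive constants that may change from line to line. They do not depend on the point $x$ or on the parameters $\eta$ and $D$.

### 3.1. Approximating an analytic vector field under rectilinear constraints

Write $\Omega=J_1\times\dots\times J_n$. Let $U$ be the potential of $f$ if the list has one, and let $U=f$ otherwise. If $f$ is analytic, then so is $U$, by integration along segments. Each tight inequality reads $LU\ge0$ on a box $K$. Without a potential, $LU=\langle c,\partial^\alpha U\rangle$ with $|\alpha|\le1$. With a potential, $L=\pm\partial^\alpha$ with $1\le|\alpha|\le2$.

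Choose finite sets $\Gamma_j\subset J_j$ whose product contains the interpolation points and the vertices of $\Omega$ and of all tight boxes. We call this product the *grid*. A *grid box* is a box with vertices in the grid. Let $w_j(t)$ be a positive multiple of $\prod_{\gamma\in\Gamma_j}(t-\gamma)$ with $|w_j|,|w_j'|,|w_j''|\le1$ on $J_j$. We also write $w_j$ for $w_j(x_j)$.

For $0<\eta\le1/4$ and $A\subseteq\{1,\dots,n\}$, define
$$S_ju(x)=\frac12\int_{-1}^1u(x+\eta s\,w_je_j)\,ds,\qquad S_A=\prod_{j\in A}S_j,\qquad S=S_1\cdots S_n.$$
Thus $Su(x)$ is the mean of $u$ over the *window* $\prod_j[x_j-\eta|w_j|,\,x_j+\eta|w_j|]$. Since $|w_j(t)|\le\operatorname{dist}(t,\Gamma_j)$, the window lies in every grid box that contains $x$. On the window, $|w_j|$ is at most twice its value at $x$.

The idea is to let $S$ supply the missing margin. We will approximate $U$ so that, on every window, the mean error in $LU$ is a small fraction of the mean of $|LU|$. Applying $S$ then restores all the signs at once. We need three lemmas.

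**Lemma 3.2.** *Let $U$ and $V$ be smooth.*

*(i) $S$ maps polynomials of degree $D$ to polynomials of degree at most $CD$. It preserves values and first derivatives at grid points, and $\|SU-U\|_{C^r}\le C\eta\|U\|_{C^{r+1}}$.*

*(ii) If $LU\ge0$ on a grid box $K$, then*
$$LSV\ge\tfrac14S|LU|-4S|L(V-U)|\quad\text{on }K.$$

*Proof.* In one variable, for $i=0,1,2$,
$$(S\varphi)^{(i)}(t)=\frac12\int_{-1}^1k_i(t,s)\,\varphi^{(i)}(t+\eta sw(t))\,ds,$$
where
$$k_0=1,\qquad k_1=1+\eta sw',\qquad k_2=(1+\eta sw')^2+\tfrac12\eta^2ww''(1-s^2).$$
For $i=2$, this follows by integrating the term $\eta sw''\varphi'$ by parts in $s$. Each $k_i$ lies in $[1/2,2]$. Hence $LSV(x)$ is a mean of $LV$ over the window, with a weight in $[1/4,4]$. Writing $LV=LU+L(V-U)$ gives (ii).

At a grid point we have $w=0$, and $k_1$ has mean one. This gives the claim about grid points. The other claims in (i) follow from the definition of $S$ and the chain rule. ∎

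Put $w_A=\prod_{j\in A}|w_j|$. Let $m_Au(x)$ be the maximum of $|u(y)|$ over the points $y\in\Omega$ with $y_j=x_j$ for all $j\notin A$. Given an integer $M\ge1$, define
$$\mathcal Wu=\sum_{A\subseteq\{1,\dots,n\}}w_A^M\,m_Au.$$
Let $\Omega_\tau=\{z\in\mathbb C^n:\operatorname{dist}(z_j,J_j)\le\tau\ \forall j\}$.

**Lemma 3.3.** *Let $u$ be a scalar analytic function. For every sufficiently large $N$, with $M=N+n$, the following hold for all small $\tau$ and $\eta$.*

*(i) $|u(z)|\le C\,m_Au(x)$ whenever $z\in\Omega_\tau$ and $x\in\Omega$ agree outside $A$.*

*(ii) $S(\mathcal Wu)\le C\eta^{-N}S|u|$ on $\Omega$.*

*(iii) $|w_j|\,S|\partial_ju|\le C\eta^{-1}S|u|$ on $\Omega$.*

*Proof.* Fix $A$, and let $\beta$ range over the multi-indices supported in $A$. The ring of holomorphic germs at a point of $\Omega$ is Noetherian. So for some $k$, on a polydisc about that point, every $\partial^\beta u$ with $|\beta|=k+1$ is a holomorphic combination of those with $|\beta|\le k$. Differentiating these relations gives the same conclusion for all higher orders.

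Cover $\Omega$ by finitely many slightly smaller polydiscs, and take $N\ge1$ at least as large as all the corresponding $k$. Put $Y=(\partial^\beta u)_{|\beta|\le N}$. For small $\tau$ we obtain
$$|\partial_jY|\le C|Y|\quad\text{on }\Omega_\tau,\qquad j\in A.\tag{4}$$
Grönwall's inequality along a segment now gives
$$|Y(z)|\le C|Y(x)|\quad\text{if }z\in\Omega_\tau\text{ and }x\in\Omega\text{ agree outside }A.\tag{5}$$

Consider a cube in $\Omega$ that extends in the directions of $A$, with center $x$ and half-side $\delta\le1$. Put
$$\Sigma_\delta=\sum_{|\beta|\le N}\delta^{|\beta|}|\partial^\beta u(x)|,\qquad\text{so that }\Sigma_\delta\ge\delta^N|Y(x)|.$$
By scaling and equivalence of norms, the degree-$N$ Taylor polynomial of $u$ at $x$ has mean absolute value at least $\kappa\Sigma_\delta$ on the cube. By (4) and (5), the remainder is at most $C\delta^{N+1}|Y(x)|\le C\delta\Sigma_\delta$. Hence there is $\delta_0>0$, independent of $x$, such that for $\delta\le\delta_0$,
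$$\text{the mean of }|u|\text{ on the cube is at least }\kappa\Sigma_\delta.\tag{6}$$

For (i), move the coordinates of $x$ in $A$ to the midpoints of their intervals. Then apply (5) and (6) with a fixed small $\delta$.

For (ii), let $\eta\le\delta_0$, and suppose first that $w_A(x)>0$. The window of $S_A$ contains the cube with $\delta=\eta w_A$, and this cube occupies at least a fraction $w_A^n$ of it. So (5) and (6) give
$$w_A^{N+n}\,m_Au\le C\eta^{-N}S_A|u|.$$
This also holds when $w_A(x)=0$. Since $m_Au$ does not depend on the variables in $A$, we have $S_A(w_A^Mm_Au)\le2^{nM}w_A^Mm_Au$. Apply the remaining operators $S_j$ and sum over $A$.

For (iii), assume $w_j\ne0$, and take $A=\{j\}$ and $\delta=\eta|w_j|$. Taylor's formula, (4), and (5) give $\delta|\partial_ju|\le C\Sigma_\delta$ throughout the window of $S_j$. By (6), $\eta|w_j|S_j|\partial_ju|\le CS_j|u|$. Apply the remaining averaging operators. ∎

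The next lemma gives polynomial approximations whose error is controlled by $\mathcal W$. We call a function *separable* if its components are finite sums of products of smooth functions of one variable.

**Lemma 3.4.** *Fix $M\ge1$ and $r$. There are linear operators $\Pi_D$, from smooth functions to polynomials of degree at most $CD$, that preserve values and first derivatives at grid points and have the following property. If $U$ is analytic or separable, then for each of our finitely many operators $L$,*
$$\|\Pi_DU-U\|_{C^r}\le\varepsilon_D,\qquad |L(\Pi_DU-U)|\le\varepsilon_D\,\mathcal W(LU)\ \text{ on }\Omega.\tag{7}$$
*Here $\varepsilon_D=O(e^{-\kappa D})$ if $U$ is analytic, and $\varepsilon_D\to0$ if $U$ is separable.*

*Proof.* Start with one variable. Write $\varphi=H\varphi+w^{M+2}R\varphi$, where $H\varphi$ is the Hermite interpolant at the points of $\Gamma$, each taken with multiplicity $M+2$. The function $R\varphi$ is smooth. Let $T_D$ be the degree-$D$ Chebyshev partial sum operator on $J$, and put
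$$E=w^{M+2}(T_D-I)R.$$
Then $(I+E)\varphi=H\varphi+w^{M+2}T_DR\varphi$ is a polynomial.

The operator $E$ annihilates affine functions. Let $\mathcal I$ denote integration from the left endpoint of $J$. For $i\le2$, it follows that
$$(E\varphi)^{(i)}=w^M\Lambda_i(\varphi^{(i)}),\qquad\text{where }\ \Lambda_i\psi=w^{-M}(E\mathcal I^i\psi)^{(i)}.$$
By the Leibniz rule, $\Lambda_i\psi$ is a combination, with fixed polynomial coefficients, of $(T_D-I)R\mathcal I^i\psi$ and its first two derivatives.

We use two classical facts [16]. The Chebyshev series of a smooth function converges uniformly with all its derivatives. If the function is holomorphic and bounded by one on the complex $\tau$-neighborhood of $J$, then the error in each fixed derivative is at most $Ce^{-\kappa D}$.

The operators $\mathcal I$ and $R$ are bounded on the bounded holomorphic functions on this neighborhood. For $R$, this follows from Cauchy's estimates and the maximum principle. Thus $\Lambda_i$ has norm $O(e^{-\kappa D})$ from that space to $C(J)$. Also, $\Lambda_i\psi\to0$ uniformly for every smooth $\psi$.

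In $n$ variables, set $\Pi_D=\prod_j(I+E_j)$, where $E_j$ acts in $x_j$. Then $\Pi_D-I=\sum_{A\ne\emptyset}\prod_{j\in A}E_j$. The claims about degree, grid points, and the $C^r$ norm follow. Moreover,
$$L(\Pi_DU-U)=\sum_{A\ne\emptyset}\Big(\prod_{j\in A}w_j^M\Big)\Big(\prod_{j\in A}\Lambda^{(j)}_{\alpha_j}\Big)(LU),$$
where $\Lambda^{(j)}_i$ acts in $x_j$. It remains to show that $\big|\big(\prod_{j\in A}\Lambda^{(j)}_{\alpha_j}\big)(LU)\big|\le\varepsilon_D\,m_A(LU)$.

If $U$ is analytic, apply the operator bound one variable at a time, and then use Lemma 3.3(i) for $u=LU$. If $U$ is separable, freeze the variables outside $A$. The resulting restrictions of $LU$ lie in a fixed finite-dimensional space of separable functions. The operators tend to zero on a basis of this space, and hence in operator norm with respect to the uniform norm. ∎

*Proof of Theorem 3.1(a) in the rectilinear case.* Choose $N$ so that Lemma 3.3 applies to all the functions $LU$, and let $M=N+n$. Put
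$$P=S\,\Pi_DU.$$
This polynomial has degree $O(D)$. Its values and first derivatives agree with those of $U$ on the grid, so the interpolation constraints hold. If $LU\ge0$ on a grid box $K$, then Lemmas 3.2–3.4 give
$$LP\ \ge\ \tfrac14S|LU|-4\varepsilon_DS(\mathcal W(LU))\ \ge\ \big(\tfrac14-Ce^{-\kappa D}\eta^{-N}\big)S|LU|\quad\text{on }K.$$
Take $\eta=e^{-\kappa D/(2N)}$. For large $D$, the right side is nonnegative. Using Lemma 3.4 with $r+2$ derivatives, we also get $\|P-U\|_{C^{r+1}}\le C(\eta+\varepsilon_D)$, which decays geometrically. The required field is $\Theta\nabla P$ if there is a potential, and $P$ otherwise. ∎

### 3.2. Approximating an arbitrary vector field under rectilinear constraints

We now prove (b) for rectilinear lists, in a form that needs only one analytic solution and finitely many tests. A *grid flat* is a set
$$\Phi=\{x\in\Omega:x_j=a_j\ \forall j\in B\},\qquad B\subseteq\{1,\dots,n\},\quad a_j\in\Gamma_j.$$
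A *grid identity* for a field $f$ is a statement of one of two kinds:

- $\langle c,f\rangle$ vanishes on $\Phi$;
- the restriction of $\langle c,f\rangle$ to $\Phi$ does not depend on $x_i$, for a given $i\notin B$.

Here $c$ is a coordinate vector or the vector of a tight inequality. There are finitely many grid identities.

**Proposition 3.5.** *Let $\mathcal L$ be rectilinear, and assume that it does not combine Mon with a potential. Suppose that $q\in\mathcal A$ satisfies the slack inequalities strictly. If a solution $f$ satisfies every grid identity that $q$ satisfies, then $f$ is exactly approximable.*

*Proof.* Replacing $f$ by $(1-t)f+tq$ with small $t>0$, we may assume that $f$ satisfies the slack inequalities strictly. Let $U$ and $Q$ correspond to $f$ and $q$ as in Section 3.1. All operators $L$ now have order at most one.

**Step 1: a separable approximation.** Refine the sets $\Gamma_j$ to sets $\Gamma_j'$ of small mesh, and call their product the fine grid. Take $0<\delta'<\delta$, with $\delta$ much smaller than the shortest fine interval.

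On each fine interval $[t,t^+]$, choose a smooth nondecreasing function $\chi$. It should equal $0$ on $[t,t+\delta]$ and $1$ on $[t^+-\delta,t^+]$, and its derivative should equal its maximum throughout $[t+2\delta,t^+-2\delta]$. On this interval, set $b_t=1-\chi$ and $b_{t^+}=\chi$, and let all other $b_s$ vanish. For a fine grid point $v$, put $b_v(x)=\prod_jb_{v_j}(x_j)$. These functions form a smooth partition of unity.

If there is no potential, let $\theta=0$. Otherwise, let $\theta$ be smooth and odd, with $0\le\theta'\le1$, with $\theta(s)=s$ for $|s|\le\delta'/2$, and with $\theta(s)=\theta_\infty$ constant for $s\ge\delta'$. Define
$$F(x)=\sum_vb_v(x)\Big[U(v)+\sum_j\theta(x_j-v_j)\,\partial_jU(v)\Big],$$
where terms containing $\theta$ are omitted if $\theta=0$. This function is separable. It agrees with $U$ on the grid, and so does its gradient if there is a potential.

If $x_i$ is within $\delta$ of some $t\in\Gamma_i'$, then
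$$\partial_iF(x)=\theta'(x_i-t)\sum_vb_v(x)\,\partial_iU(v).\tag{8}$$
Otherwise $x_i\in(t+\delta,t^+-\delta)$ for some fine interval, and
$$\partial_iF(x)=\chi'(x_i)\sum_{v:\,v_i=t}\Delta_v\prod_{j\ne i}b_{v_j}(x_j).\tag{9}$$
Here, with $v^+$ the next fine grid point in direction $i$,
$$\Delta_v=U(v^+)-U(v)+\sum_{j\ne i}\theta(x_j-v_j)\big(\partial_jU(v^+)-\partial_jU(v)\big)-\theta_\infty\big(\partial_iU(v^+)+\partial_iU(v)\big).$$

We claim that for small $\delta'$ and every fine grid box $K$,
$$LU\ge0\text{ on }K\ \Longrightarrow\ LF\ge0\text{ on }K.\tag{10}$$
For $x\in K$, every vertex or edge that contributes to the formulas above lies in $K$. Without a potential, (10) follows at once.

With a potential, it suffices to treat $L=\partial_i$. Then (8) is nonnegative. In (9), suppose first that $U(v^+)>U(v)$. Then $\Delta_v>0$ for small $\delta'$, because $|\theta|\le\delta'$ and there are only finitely many edges. Suppose next that $U(v^+)=U(v)$. Then $\partial_iU$ vanishes on the edge, so the last term of $\Delta_v$ is zero. Slide the edge in direction $j$ toward $x_j$. It stays in $K$, so the increment of $U$ along it starts at zero and remains nonnegative. Hence
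$$(x_j-v_j)\big(\partial_jU(v^+)-\partial_jU(v)\big)\ge0,$$
and again $\Delta_v\ge0$. This proves (10).

We next check accuracy. Without a potential, $F\to f$ uniformly as the mesh tends to zero. With a potential, fix $\epsilon>0$ and choose the mesh so that $\nabla U$ oscillates by at most $\epsilon$ on each fine cell. For small $\delta$, (8) and (9) give
$$|\partial_iF-\partial_iU|\le2\epsilon\quad\text{unless}\quad\operatorname{dist}(x_i,\Gamma_i')\in[\delta'/2,\,2\delta].$$
They also give $|\partial_iF|\le\|\partial_iU\|_\Omega+2\epsilon$ everywhere. Choose $k$ pairs $(\delta',\delta)$ with disjoint exceptional intervals, and let $\bar F$ be the mean of the resulting functions $F$. Then $|\partial_i\bar F-\partial_iU|\le2\epsilon+O(1/k)$ everywhere. Without a potential, put $\bar F=F$.

The field defined by $\bar F$ is thus as close to $f$ as we wish. It satisfies the interpolation constraints and the tight inequalities. Once it is close enough, it also satisfies the slack inequalities with $\alpha=0$. A slack Mon inequality holds for $f$ on all sufficiently fine cells that meet its set $K$, so it holds for $\bar F$ by (10).

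**Step 2: comparison with $Q$.** We show that each $F$ above satisfies, for each tight operator $L$,
$$\mathcal W(LF)\le C\Big(\mathcal W(LQ)+\sum_j|w_j|\,\mathcal W(\partial_jLQ)\Big).\tag{11}$$
The same bound then holds for $\bar F$. First fix a grid flat $\Phi$ with index set $B$, and let $A'$ be the complement of $B$. We claim that near $\Phi$,
$$m_{A'}(LF)\le C\Big(m_{A'}(LQ)+\sum_{j\in B}|w_j|\,m_{A'}(\partial_jLQ)\Big).\tag{12}$$
If $LQ$ does not vanish identically on $\Phi$, then $m_{A'}(LQ)$ has a positive lower bound near $\Phi$, and (12) holds. So assume that $LQ=0$ on $\Phi$.

- *There is no potential.* Near $\Phi$, the function $F$ does not depend on the variables in $B$. If $L$ differentiates in one of them, then $LF=0$ there. Otherwise, the statement that $LQ=0$ on $\Phi$ is a grid identity, so $LU=0$ on $\Phi$. Applying (10) to $\pm L$ gives $LF=0$ on $\Phi$, and hence near $\Phi$.

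- *There is a potential, and $L=\pm\partial_i$.* The statement that $\partial_iQ=0$ on $\Phi$ is a grid identity, because $\Theta$ is a signed permutation matrix. As before, $\partial_iF=0$ on $\Phi$. Near $\Phi$ we have
$$F=F_0+\sum_{j\in B}(x_j-a_j)F_j,\qquad F_j=\sum_{v\in\Phi}b_v\,\partial_jU(v),$$
where $F_0$ and the $F_j$ depend only on the variables in $A'$. If $i\in B$, then $\partial_iF=F_i=0$ near $\Phi$. If $i\notin B$, then $\partial_iF=\sum_{j\in B}(x_j-a_j)\partial_iF_j$ near $\Phi$. Consider one term of this sum. If $\partial_j\partial_iQ$ does not vanish identically on $\Phi$, the term is bounded by $C|w_j|\,m_{A'}(\partial_jLQ)$, since $a_j$ is a simple zero of $w_j$. Otherwise, $\partial_jQ$ does not depend on $x_i$ on $\Phi$. This is a grid identity, so the same is true of $\partial_jU$, and $\partial_iF_j=0$.

This proves (12). Now fix a set $A$ and a point $a\in\Omega$. Apply (12) to the flat through $a$ with $B=\{j\notin A:a_j\in\Gamma_j\}$. We have $A\subseteq A'$, and $w_j(a_j)\ne0$ for $j\in A'\setminus A$. Hence, near $a$,
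$$w_A^M\,m_A(LF)\le C\,w_{A'}^M\,m_{A'}(LF).$$
Together with (12) and compactness of $\Omega$, this gives (11).

**Step 3: passage to polynomials.** Choose $N$ so that Lemma 3.3 applies to all the functions $LQ$ and $\partial_jLQ$. Fix a small $t>0$, and put
$$V=(1-t)\bar F+tQ,\qquad P=S\,\Pi_DV.$$
Apply (7) to $\bar F$ and to $Q$ separately. By (11), Lemma 3.3(ii)–(iii), and the bound on $|w_j|$ over a window,
$$S|L(\Pi_DV-V)|\le C\varepsilon_D\,\eta^{-N-1}S|LQ|,\qquad\varepsilon_D\to0.$$
On the box $K$ of a tight inequality we have $LV\ge tLQ\ge0$. Lemma 3.2 therefore gives
$$LP\ge\big(\tfrac t4-C\varepsilon_D\eta^{-N-1}\big)S|LQ|\quad\text{on }K.$$
Take $\eta$ small and then $D$ large. The tight inequalities and the interpolation constraints hold, and $P$ is as close to $V$ in $C^2$ as we wish. The field of $V$ satisfies the slack inequalities strictly, so the field of $P$ satisfies them too. ∎

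*Proof of Theorem 3.1(b) in the rectilinear case.* Let $\mathcal A'$ be the nonempty convex set of analytic solutions that satisfy the slack inequalities strictly. The midpoint of a member of $\mathcal A$ and a member of $\mathcal A'$ lies in $\mathcal A'$. So a grid identity that holds on all of $\mathcal A'$ holds on all of $\mathcal A$.

A convex set cannot be covered by finitely many linear subspaces unless one of them contains it. Hence some $q\in\mathcal A'$ satisfies only those grid identities that hold on all of $\mathcal A$. By (3), $f$ satisfies these identities, and Proposition 3.5 applies. ∎

### 3.3. Approximating a vector field under polyhedral constraints

There is no product structure in this case, and we use commutative algebra instead. Let $\mathcal O_z$ be the ring of real-analytic germs at $z$. We need four standard facts.

- **Frisch's theorem** [8]. The ring of germs of analytic functions along the polytope $\Omega$ is Noetherian.
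- **Krull's theorem** [13]. A germ belongs to a submodule of $\mathcal O_z^n$ if, for every $k$, its $k$-jet is the $k$-jet of an element of that submodule.
- **Flatness** [13]. The ring $\mathcal O_z$ is flat over $\mathbb R[x]$. Hence $\mathcal N\mapsto\mathcal O_z\mathcal N$ commutes with finite intersections of submodules of $\mathbb R[x]^n$.
- **Cartan's Theorem B** [11], applied on a convex complex neighborhood of $\Omega$. Suppose that, near each point of $\Omega$, an analytic field is an analytic combination of finitely many given analytic fields. Then it is such a combination near all of $\Omega$.

Replace each interpolation constraint by $f(x^k)\in\mathbb Ry^k$, which is a finite set of inequalities (1) on $K=\{x^k\}$. Let $\mathcal K$ be the cone of analytic fields that satisfy these inequalities and the tight ones. Then $\mathcal A\subseteq\mathcal K$.

**Lemma 3.6.** *There are finitely many fields $q_a\in\mathcal K$ and finitely many polynomial fields $p_b$ with the following property. At each $z\in\Omega$, the two families generate the same $\mathcal O_z$-module $\mathcal M_z$. For every $q\in\mathcal K$, this module contains the germ of $q$ and the constant field $q(z)$.*

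*Proof.* By Frisch's theorem, the module generated by $\mathcal K$ is generated by finitely many $q_a\in\mathcal K$. Let $\mathcal M_z$ be generated by their germs at $z$.

**Step 1: $\mathcal M_z$ contains the homogeneous Taylor components of its elements.** Choose affine functions $h_1,\dots,h_m$ such that $\Omega$ and every set $K$ in the definition of $\mathcal K$ are described by some of the inequalities $\pm h_k\ge0$. Let $u$ be the product of those $h_k$ with $h_k(z)\ne0$, and put
$$\phi_s(x)=x+s\,u(x)(x-z).$$
The polynomial $u\cdot(h_k-h_k(z))$ is divisible by $h_k$ for every $k$. So $h_k\circ\phi_s=h_k\cdot(1+s\pi_k)$ for some polynomial $\pi_k$. For small $|s|$, the map $\phi_s$ therefore sends $\Omega$ into $\Omega$ and each $K$ into itself. Thus $q_a\circ\phi_s\in\mathcal K$.

The jets of $\mathcal M_z$ of a given order form a finite-dimensional space, which is closed. Differentiating at $s=0$ and applying Krull's theorem gives $u\,\mathcal Eq_a\in\mathcal M_z$, where $\mathcal E=\sum_j(x_j-z_j)\partial_j$. Since $u$ is a unit of $\mathcal O_z$, the Leibniz rule shows that $\mathcal E\mathcal M_z\subseteq\mathcal M_z$.

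On jets, the eigenspaces of $\mathcal E$ are the spaces of fields that are homogeneous in $x-z$. An invariant subspace contains the eigencomponents of its elements. Another application of Krull's theorem proves the claim. In particular, $q(z)\in\mathcal M_z$ for $q\in\mathcal K$.

Let $\mathcal N_z\subseteq\mathbb R[x]^n$ be the $\mathbb R[x]$-module generated by the homogeneous Taylor components of the $q_a$ at $z$. It is finitely generated, and its generators lie in $\mathcal M_z$. Hence
$$\mathcal O_y\mathcal N_z\subseteq\mathcal M_y\quad\text{for all }y\in\Omega\text{ near }z.\tag{13}$$

**Step 2: $\mathcal M_y\subseteq\mathcal O_y\mathcal N_z$ for all $y,z\in\Omega$.** Consider the $k$-jet at $y$ of $x\mapsto q_a(z+s(x-z))$. Since $\Omega$ is convex, this jet is an analytic function of $s\in[0,1]$. For small $s$, the Taylor expansion at $z$ shows that it lies in the space of $k$-jets of $\mathcal O_y\mathcal N_z$. By analytic continuation, it lies there for $s=1$ as well. Krull's theorem gives $q_a\in\mathcal O_y\mathcal N_z$.

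**Step 3: global generators.** Cover $\Omega$ by finitely many of the neighborhoods in (13), with centers $z_i$. Put $\mathcal N=\bigcap_i\mathcal N_{z_i}$. Flatness, Step 2, and (13) give
$$\mathcal O_y\mathcal N=\bigcap_i\mathcal O_y\mathcal N_{z_i}=\mathcal M_y\quad\forall y\in\Omega.$$
Let the $p_b$ be generators of $\mathcal N$. ∎

*Proof of Theorem 3.1 in the polyhedral case.* By Lemma 3.6 and Theorem B, each $p_b$ is an analytic combination of the $q_a$. Likewise, $\sum_aq_a=\sum_b\nu_bp_b$ with analytic $\nu_b$.

Suppose that a field $F=\sum_b\mu_bp_b$, with continuous $\mu_b$, satisfies the inequalities that define $\mathcal K$. Choose polynomials $\tilde\mu_b,\tilde\nu_b$ within $\epsilon$ of $\mu_b,\nu_b$ on $\Omega$. For $0\le t\le1$,
$$p:=\sum_b(\tilde\mu_b+t\tilde\nu_b)p_b=F+\sum_a(t+e_a)q_a,\qquad\|e_a\|_\Omega\le C\epsilon.$$
Take $t=C\epsilon$. Then the coefficients $t+e_a$ are nonnegative, so $p\in\mathcal K$. Also $\|p-F\|_\Omega=O(\epsilon)$.

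We have $p(x^k)=0$ when $y^k=0$. Otherwise $p(x^k)=\lambda_ky^k$, and $\lambda_k$ is close to one if $p$ is close to $f$. Fix polynomials $\ell_k$ with $\ell_k(x^l)=1$ for $l=k$ and $\ell_k(x^l)=0$ for $l\ne k$. Multiply $p$ by
$$1+\sum_{k:\,y^k\ne0}(\lambda_k^{-1}-1)\ell_k.$$
This factor is close to one on $\Omega$, hence positive. The product satisfies the tight inequalities and the interpolation constraints. It remains to choose $F$.

For (a), take $F=f$. Lemma 3.6 and Theorem B supply analytic coefficients $\mu_b$. An analytic function on a convex compact set has degree-$d$ polynomial approximants with $C^r$ error $O(e^{-\kappa d})$. This is the Bernstein–Walsh–Siciak theorem [18], applied on a convex complex neighborhood, together with Cauchy's estimates. Choosing such approximants gives the stated rate.

For (b), we may assume as before that $f$ satisfies the slack inequalities strictly. They have $\alpha=0$, so they hold for every field uniformly close to $f$. The first line of (3) says that $f(z)$ lies in the span of $\{q(z):q\in\mathcal A\}$. By Lemma 3.6, the constant field $f(z)$ is an analytic combination of the $p_b$ on a ball about $z$.

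Shrink this ball so that $f$ is close to $f(z)$ on it, and so that it meets only those sets $K$ that contain $z$. Take a partition of unity $\{\psi_z\}$ subordinate to finitely many such balls covering $\Omega$, and put $F=\sum_z\psi_zf(z)$. This field is close to $f$, satisfies the inequalities that define $\mathcal K$, and is a continuous combination of the $p_b$. ∎

## 4. Illustrative examples

### 4.1. A contagion model and the pendulum

The epidemic model of [1] is learned on $[0,1]^2$ under three constraints: $f(0)=0$, invariance of the square, and $\partial_2f_1,\partial_1f_2\ge0$. No solution is strict, because the equilibrium lies on the boundary. Take the grid $\{0,1\}^2$ and the solution
$$q=(x_2-2x_1,\ x_1-2x_2).$$
Its only grid identities say that $q(0)=0$. By Proposition 3.5, every $C^1$ solution of this list is exactly approximable.

For the list in Example 1, take the grid $\{-\pi,0,\pi\}^2$. The function $H=x_1^2+x_2^2+x_1^3x_2/100$ gives the solution
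$$q=(\partial_2H,-\partial_1H)=\big(2x_2+\tfrac1{100}x_1^3,\ -x_1(2+\tfrac3{100}x_1x_2)\big).$$
All its grid identities follow from $q(0)=0$ and from $q_2=0$ on $\{x_1=0\}$. Every solution has these two properties, so every solution is exactly approximable. For the pendulum field itself, the rate is geometric.

### 4.2. Why the restrictions are needed

The first three examples give analytic solutions that are not exactly approximable.

**Example 2 (curved sets).** On $[-1,1]\times[-2,2]$, use Pos with both signs to impose $f_1=0$ on the arc $x_2=\sqrt{1+x_1^2}$. One solution has $f_1=x_2-\sqrt{1+x_1^2}$. A polynomial that vanishes on the arc is divisible by $x_2^2-x_1^2-1$. It therefore vanishes at $(0,-1)$, where $f_1=-2$.

**Example 3 (polytopes with Mon or a potential).** On $[-3,3]^3$, put
$$h_1=x_2-x_3-1,\qquad h_2=x_3-x_1-1,\qquad h_3=x_1-x_2-1.$$
Require a scalar function $u$ to satisfy $\partial_iu=0$ on $\{h_i=0\}$ for $i=1,2,3$. Since $h_1+h_2+h_3=-3$, the function $u=\sum_ih_i\sin(2\pi x_i)$ does so. For instance, $u=-3\sin(2\pi x_3)$ on $\{h_1=0\}$.

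A polynomial solution satisfies the conditions on the entire planes. It is therefore constant along the polygonal path
$$(t+2,t+1,t)\to(t-1,t+1,t)\to(t-1,t-2,t)\to(t-1,t-2,t-3).$$
Its restriction to the line $(t+2,t+1,t)$ is periodic, and hence constant. But $u=-3\sin(2\pi t)$ on that line. Taking $f=(u,0,0)$ gives a counterexample for Mon. Taking $f=\nabla u$ gives one for Pos with Grad.

**Example 4 (Grad with Ham, or with a symmetry violating (2)).** On $[-1,1]^2$, let
$$f=\nabla\big(e^{\pi x_1}\cos(\pi x_2-\pi/4)\big).$$
This field is both gradient and Hamiltonian, and $f_1=0$ on the lines $x_2=-1/4$ and $x_2=3/4$. It also has the symmetry in which $\sigma=\operatorname{diag}(1,-1)$ and $\rho$ swaps the two coordinates.

Let $p$ be a polynomial gradient field. If $p$ is Hamiltonian, then it is divergence-free. The same holds if $p$ has the symmetry above, because the Jacobian $Dp(\sigma x)=\rho\,Dp(x)\,\sigma$ must be a symmetric matrix. In either case, $p_1$ is harmonic. A harmonic polynomial that vanishes on two parallel lines is zero, as also noted in [4]: repeated reflection makes it vanish on infinitely many of them. Thus $p_1=0$, whereas $f_1\not\equiv0$.

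The last example shows that (b) fails when Mon is combined with a potential, although (a) holds there.

**Example 5.** On $[0,1]^2\times[0,3]$, with coordinates $(x,y,z)$, require $f=\nabla U$ and
$$\partial_x\partial_yU(0,0,z)=0\ \ (0\le z\le1),\qquad \partial_y^2U(x,y,3)\le0,$$
$$\partial_yU(0,y,3)=0,\qquad \partial_xU(0,0,3)=0.$$
For an analytic solution, put $a(y)=\partial_xU(0,y,3)$. The second and third conditions give $a''\le0$, and the fourth gives $a(0)=0$. Analytic continuation of the first gives $a'(0)=0$. Hence $a\le0$.

Now let $U_0=xy\,\zeta(z)$, where $\zeta$ is smooth, vanishes on $[0,1]$, and has $\zeta(3)=1$. Then $\nabla U_0$ is a solution with $a(y)=y$, so it is not exactly approximable.

Nevertheless, it satisfies (3). Each $-x^ky^l(3-z)^m$ with $k,l\ge1$ and $k+l\ge3$ is the potential of a solution. So the span of $\mathcal A$ contains $\nabla\big(xy(x+y)R\big)$ for every polynomial $R$. Given two points, choose $R$ to match $\zeta/(x+y)$ to first order at those that lie off the $z$-axis. On the axis, both gradients vanish. Thus $\nabla U_0$ agrees at the two points with an element of the span of $\mathcal A$.

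## 5. Discussion and future research directions

For admissible lists, polynomial models can approximate everything that analytic models can, even when all side information must hold exactly. This is a statement about approximation, and it leaves several questions open.

- We do not show that our approximants have sum of squares certificates of the Putinar form used in [1]. Their inequalities hold without a positive margin, so Putinar's theorem does not apply. Which certificates suffice for exact approximation?

- Proposition 3.5 reduces approximability to finding one solution that avoids finitely many identities. By Theorem 3.1(a), this solution can be taken to be polynomial. Is there a computable bound on its degree?

- What replaces (3) for nonanalytic fields when monotonicity is combined with a potential? Example 5 shows that unique continuation can then force inequalities as well as identities.

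- For fields of finite smoothness that satisfy (3), our proof gives no rate. It would be useful to compare the best possible rate with that of unconstrained approximation.

## References

[1] A. A. Ahmadi and B. El Khadir, *Learning dynamical systems with side information*, SIAM Rev. 65 (2023), 183–223. Numbering follows arXiv:2008.10135.

[2] F. Acquistapace, C. Andradas, and F. Broglia, *Separation of semialgebraic sets*, J. Amer. Math. Soc. 12 (1999), 703–728.

[3] F. Broglia and A. Tognoli, *Approximation of $C^\infty$-functions without changing their zero-set*, Ann. Inst. Fourier 39 (1989), 611–632.

[4] J. Chu and S. Kaji, *Polynomial interpolation of a vector field on a convex polyhedral domain*, arXiv:2602.01803.

[5] M. Curmei and G. Hall, *Shape-constrained regression using sum of squares polynomials*, arXiv:2004.03853.

[6] G. Dzyubenko and K. A. Kopotun, *Onesided, intertwining, positive and copositive polynomial approximation with interpolatory constraints*, arXiv:2305.01745.

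[7] J.-P. Françoise and Y. Yomdin, *Bernstein inequalities and applications to analytic geometry and differential equations*, J. Funct. Anal. 146 (1997), 185–205.

[8] J. Frisch, *Points de platitude d'un morphisme d'espaces analytiques complexes*, Invent. Math. 4 (1967), 118–138.

[9] S. G. Gal, *Shape-Preserving Approximation by Real and Complex Polynomials*, Birkhäuser, 2008.

[10] G. Hall, *Optimization over Nonnegative and Convex Polynomials with and without Semidefinite Programming*, Ph.D. thesis, Princeton University, 2018.

[11] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.

[12] K. A. Kopotun, D. Leviatan, A. Prymak, and I. A. Shevchuk, *Uniform and pointwise shape preserving approximation by algebraic polynomials*, Surv. Approx. Theory 6 (2011), 24–74.

[13] H. Matsumura, *Commutative Ring Theory*, Cambridge University Press, 1986.

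[14] K. Saito, *Theory of logarithmic differential forms and logarithmic vector fields*, J. Fac. Sci. Univ. Tokyo Sect. IA Math. 27 (1980), 265–291.

[15] M. H. Stone, *The generalized Weierstrass approximation theorem*, Math. Mag. 21 (1948), 167–184, 237–254.

[16] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

[17] Y. Yomdin, *Bautin ideals and Taylor domination*, Publ. Mat. 58 (2014), suppl., 529–541.

[18] J. Siciak, *On some extremal functions and their applications in the theory of analytic functions of several complex variables*, Trans. Amer. Math. Soc. 105 (1962), 322–357.
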